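# An Instance-Optimal Softmin Minimax Classifier for Imbalanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete minimax classifiers partition the feature space into $T$ cells and learn from the class counts in each cell. Many corrections for class imbalance can be applied to these counts, and the best one depends on the unknown distribution. This paper determines when a single learner can match all of them. The benchmark is the best learner that ignores the names of the cells, chosen with full knowledge of the distribution. For a fixed number $K$ of classes and any bounded loss, we construct a softmin learner whose expected worst-class risk exceeds this benchmark, on every distribution, by at most
$$\min\Big\{1,\ \sqrt{T/m_1},\ \big(\rho/m_1^2\big)^{1/(2K+2)}\Big\}$$
up to logarithmic factors. Here $m_1$ is the size of the smallest class and $\rho$ is the product of the imbalance ratios. A lower bound shows that this rate is optimal. The last term does not depend on the partition, whereas the softmin classifier of Gilet et al. (2024) can lose $\sqrt{T/m_1}$ however it is tuned. For two balanced classes the rate is $m_1^{-1/3}$, which closes the gap between the exponents $1/5$ and $1/3$ of Acharya et al. (2013).

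**Keywords** Imbalanced classes · Minimax classifier · Generalization error · Instance optimality · Good–Turing estimation

## 1 Introduction

In medical diagnosis and fault detection, the classes that matter most are often rare, and their proportions change after training. The minimax criterion addresses both difficulties by minimizing the largest class-conditional risk. Gilet et al. (2020) made this criterion practical by first partitioning the feature space. Gilet et al. (2024) then used a softmin rule to equalize the risks. Their guarantees concern the training set, and they leave the generalization error open. We determine this error, and then find the best way to learn on a given partition.

### 1.1 Minimax classification on a partition

Let $\mathcal Y=\{1,\dots,K\}$, $K\ge2$, be the labels and $\mathcal T=\{1,\dots,T\}$ the cells of a partition chosen independently of the labeled sample. Let $p_{kt}$ be the probability of cell $t$ under class $k$, and write $p_t=(p_{1t},\dots,p_{Kt})$.

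We observe $m_k$ independent instances of each class $k$, where $1\le m_1\le\dots\le m_K$ and $m=\sum_km_k$. The number of class-$k$ instances in cell $t$ is $N_{kt}$, and $N_t=(N_{1t},\dots,N_{Kt})$.

A randomized classifier $\delta$ predicts label $l$ in cell $t$ with probability $\delta_t(l)$. Given losses $L_{kl}\in[0,1]$ and a prior $\pi$ in the simplex $\mathbb S$, its true risks are
$$R_k(\delta)=\sum_{t,l}p_{kt}L_{kl}\,\delta_t(l),\qquad r(\pi,\delta)=\sum_k\pi_kR_k(\delta).$$
For a nonempty closed convex set $\mathbb U\subseteq\mathbb S$, let $R_{\mathbb U}(\delta)=\max_{\pi\in\mathbb U}r(\pi,\delta)$. The choice $\mathbb U=\mathbb S$ gives the worst-class risk. A box gives the criterion of Gilet et al. (2020), and a single prior gives the average risk.

### 1.2 Comparing the corrections for imbalance

Random resampling, class weights, threshold moving, count smoothing and the minimax classifiers above share one property on a fixed partition: they do not depend on how the cells are numbered.

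**Definition 1.** *A learner $\mathsf A$ is a possibly randomized map from count tables $N$ to classifiers. It is **symmetric** if permuting the cells of its input permutes its output in the same way, in distribution. Define*
$$\mathrm{OPT}(p)=\inf_{\mathsf A\ \mathrm{symmetric}}\mathbb E_p\,R_{\mathbb U}(\mathsf A(N)),\qquad \mathrm{Reg}(\mathsf A)=\sup_p\Big[\mathbb E_p\,R_{\mathbb U}(\mathsf A(N))-\mathrm{OPT}(p)\Big].$$

The infimum is taken separately for each $p$. A learner with small regret therefore nearly matches each of these methods on every distribution, even if the method was tuned using that distribution. Methods that use the geometry of the features, such as interpolating between instances, are outside this comparison.

### 1.3 Earlier work

Worst-class objectives are commonly handled by fitting class weights or mixing cost-sensitive classifiers (Narasimhan et al., 2022; Wei et al., 2023; Choi and Seo, 2025). We also end with such a mixture. The difficulty lies in the classifiers being mixed.

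The closest result is due to Acharya et al. (2013). They considered Definition 1 for two classes of equal size, the 0–1 loss and the uniform prior. Up to logarithms, they proved an upper bound $m^{-1/5}$ and a lower bound $m^{-1/3}$. To our knowledge this gap has remained open, and no such rates were known for more classes, unequal sizes or the worst-class risk.

Similar benchmarks were studied for estimating a single distribution by Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Han et al. (2025) obtained the optimal rate in Kullback–Leibler loss.

Comparing symmetric rules with rules that treat each cell separately is a classical problem of compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). For this step we use a permanent inequality of Han and Niles-Weed (2024), and an entropy argument adapted from Han et al. (2025) and Liang and Han (2025). We also use the identity of Good (1953) and Robbins (1956), Fourier smoothing as in Zhang (1997), and the sequential approach to compound decisions of Van Ryzin (1966).

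Applied to all the cells, these tools lead to the exponent $1/(K+2)$ for balanced classes. We reach the optimal exponent $1/(K+1)$ by confining both the learning and the comparison to the cells near a decision boundary.

### 1.4 Contributions and organization of the paper

- Section 2 determines the generalization error of the softmin discrete minimax classifier and states the main theorem.
- Section 3 constructs a learner with optimal regret. It applies a softmin rule to a corrected table of frequencies, with a temperature adapted to each cell.
- Section 4 explains the matching lower bound and its dependence on the imbalance.
- Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Interest of a new learning rule

Throughout, $\Lambda=\lceil\ln m\rceil$. The letters $c,C$ denote positive universal constants, and $C_K$ depends only on $K$.

### 2.1 Generalization error of the softmin discrete minimax classifier

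With $\hat p_{kt}=N_{kt}/m_k$, Gilet et al. (2024) use the plug-in classifier
$$\delta^{\lambda,\pi}_t(l)\ \propto\ \exp\Big(-\lambda\sum_kL_{kl}\,\pi_k\,\hat p_{kt}\Big),\tag{1}$$
where $\pi$ is chosen to equalize the training risks. The case $\lambda=\infty$ is the discrete Bayes classifier.

**Proposition 1.** *(i) Let $\Delta=\max_k\frac12\sum_t|\hat p_{kt}-p_{kt}|$. Then $2\,\mathbb E\Delta\le K\sqrt{T/m_1}$. A minimizer of the training version of $R_{\mathbb U}$ has $R_{\mathbb U}\le\min_\delta R_{\mathbb U}(\delta)+2\Delta$. If (1) equalizes the training risks, then*
$$R_{\mathbb S}(\delta^{\lambda,\pi})\le\min_\delta R_{\mathbb S}(\delta)+2\Delta+(T\ln K)/\lambda .$$

*(ii) Let $K=2$, $\mathbb U=\mathbb S$ and $C\le T\le m_1/(C\Lambda)$, with the 0–1 loss. Every learner whose output has the form (1) has regret at least $c\sqrt{T/m_1}$. This holds even if $\pi$ and $\lambda$ are chosen using both the sample and $p$.*

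The proof is given in Appendix A.8. Tuning the prior and the temperature cannot remove the dependence on $T$.

### 2.2 How much better can one do?

Define
$$\rho=\prod_{k=2}^K\frac{m_k}{m_1},\qquad T_\star=(m_2\cdots m_K)^{\frac1{K+1}},\qquad \varepsilon_\star=\sqrt{\frac{T_\star}{m_1}}=\Big(\frac{\rho}{m_1^2}\Big)^{\frac1{2K+2}},$$
and let $\varepsilon=\min\{1,\sqrt{T/m_1},\varepsilon_\star\}$. Note that $T_\star\ge m_1^{1/3}$, so $\varepsilon_\star\ge m_1^{-1/3}$.

**Theorem 1.** *(a) For every $K$, $T$, class sizes, loss $L$ and set $\mathbb U$, there is a symmetric learner with*
$$\mathrm{Reg}\le C_K\,\Lambda^{C_K}\,\varepsilon .$$

*(b) Take the 0–1 loss and any $\mathbb U$ containing $(\frac12,\frac12,0,\dots,0)$, for instance $\mathbb U=\mathbb S$. If $T\ge2K$ and $m_1\ge C\Lambda^3$, then every learner has*
$$\mathrm{Reg}\ \ge\ c\,\sqrt{\frac{\min\{m_1,\ T,\ T_\star/\Lambda,\ m_2/\Lambda\}}{m_1}}\ \ge\ \frac{c\,\varepsilon}{\sqrt\Lambda}.$$

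However fine the partition is, the regret is thus no larger than with $T_\star$ cells, up to logarithms. For balanced classes, its worst value over $T$ is $m_1^{-1/(K+1)}$. Taking $K=2$ and the uniform prior gives the exponent $1/3$ in the problem of Acharya et al. (2013).

The theorem also locates the imbalance beyond which no correction is uniformly best. For two classes, substituting the sizes gives the following.

**Corollary 1.** *Let $K=2$, $\mathbb U=\mathbb S$ and $m_2=\lceil m_1^\alpha\rceil$, with the 0–1 loss, and let $m_1\to\infty$. If $1\le\alpha<3$, then $\sup_T\inf_{\mathsf A}\mathrm{Reg}(\mathsf A)=m_1^{-(3-\alpha)/6+o(1)}$. If $\alpha>3$, this quantity stays bounded away from zero.*

## 3 Corrected softmin minimax classifier

This section constructs a learner with regret at most $C_K\Lambda^{C_K}\varepsilon_\star$ for every $T$. Here and in Appendices A.1–A.6, we assume that $T_\star\le m_1$, that $m_1\ge\Lambda^{10}$, and that $m$ is large in terms of $K$. Otherwise the bound is trivial, because risks are at most one.

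We write $x\lesssim y$ or $x=\tilde O(y)$ for $x\le C_K\Lambda^{C_K}y$. A quantity is *negligible* if it is $O(m^{-j})$ for every $j$, with a constant depending only on $j$ and $K$. None of these bounds depends on $T$.

### 3.1 Count vectors and plausible labels

It is convenient to make the cells independent. In the *Poisson model with sizes* $a=(a_1,\dots,a_K)$, the counts $N_{kt}$ are independent Poisson variables with means $\theta_{kt}=a_kp_{kt}$. We write $\mathrm{Po}(n;\theta_t)=\mathbb P(N_t=n)$. Products and quotients of vectors are taken coordinatewise. We use the two sizes
$$a_k^\pm=(\sqrt{m_k}\pm\tau)^2,\qquad\tau=2\Lambda m_1^{1/6},$$
which lie in $[m_k/2,2m_k]$. Below, $a$ denotes either of them.

Fix a prior $\pi$. For $v\in\mathbb R^K$, the cost and the excess cost of label $l$ are
$$c_l(v)=\sum_k\pi_kL_{kl}v_k,\qquad e_l(v)=c_l(v)-\min_jc_j(v).$$
If several labels have the same linear form $c_l$, we keep only one. The smallest expected risk of a rule that labels each cell by a fixed function of its own counts is
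$$V_a(\pi)=\sum_{n\in\mathbb N^K}\min_l\sum_t\mathrm{Po}(n;\theta_t)\,c_l(p_t).$$

Poisson noise has unit size in the metric $d(x,y)=\max_k|\sqrt{x_k}-\sqrt{y_k}|$ on $\mathbb R_+^K$. The *block* of index $z\in\mathbb N^K$ is the set $\{x:\lfloor\sqrt{x_k}\rfloor=z_k\text{ for all }k\}$.

**Definition 2.** *A label $l$ is **plausible** at $n\in\mathbb N^K$ if $e_l(v)=0$ for some $v\in\mathbb R^K_+$ with $d(av,n)\le\Lambda$. The set of plausible labels is $\mathcal Y(n)$. The vector $n$ is **ambiguous** if $|\mathcal Y(n)|\ge2$. The set of **boundary cells** is*
$$B=\{t:\ d(\theta_t,n)\le\Lambda+2\ \text{for some ambiguous }n\}.$$

The sets $\mathcal Y(n)$ do not depend on $p$. The next lemma shows that plausible labels are nearly optimal, and that the boundary cells are of few distinguishable kinds.

**Lemma 1.** *(i) If $l\in\mathcal Y(n)$ and $v\in\mathbb R_+^K$, then $e_l(v)\le5\,(\Lambda+d(av,n))\sqrt{\|v\|_1/m_1}$.*

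*(ii) The points $\theta_t$, $t\in B$, lie in $\tilde O(T_\star)$ blocks.*

The proof is given in Appendix A.2.

### 3.2 Correcting the table of frequencies

To approach $V_a(\pi)$ we must estimate $\sum_t\mathrm{Po}(n;\theta_t)p_t$. The Good–Turing estimate is unbiased but too noisy, so we smooth it with a kernel that leaves Poisson distributions almost unchanged.

For an integer $0\le n<\Lambda^4$, let $\varphi_n(x)=\mathbb 1_{\{x=n\}}$. For $n\ge\Lambda^4$, let $b=\lfloor\sqrt n/\Lambda^2\rfloor$ and
$$F(\omega)=\Big|\frac1b\sum_{j=0}^{b-1}e^{ij\omega}\Big|^2,\qquad\varphi_n(x)=\mathbb E_\omega\Big[\big(1-(1-F(\omega))^\Lambda\big)e^{i(x-n)\omega}\Big],\tag{2}$$
where $\omega$ is a uniform random angle. This is the classical iterated bias correction of a triangular kernel.

For vectors $n\in\mathcal N=\{0,\dots,m^2\}^K$ and $x\in\mathbb N^K$, set
$$\varphi_n(x)=\prod_k\varphi_{n_k}(x_k),\qquad h(n)=\prod_k(n_k+1)^{-1/2},\qquad\Gamma_n(x)=\Big(\frac{x_k}{a_k}\,\varphi_n(x-\mathbf u_k)\Big)_{k\in\mathcal Y},$$
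where $\mathbf u_k$ is the $k$th unit vector. The $k$th coordinate of $\Gamma_n(x)$ is zero when $x_k=0$.

**Lemma 2.** *Let $n\in\mathcal N$.*

*(i) In the Poisson model, $\mathbb E\,\Gamma_n(N_t)=\big(\mathrm{Po}(n;\theta_t)+\eta_{n,t}\big)\,p_t$, where the scalar $\eta_{n,t}$ is negligible.*

*(ii) For all $l,j\in\mathcal Y(n)$ and $x\in\mathbb N^K$,*
$$|(c_l-c_j)(\Gamma_n(x))|\ \lesssim\ h(n)\sqrt{\|x/a\|_1/m_1}\;\mathbb 1_{\{d(x,n)\le2\}}.$$

The proof is given in Appendix A.3.

### 3.3 Softmin decision rule for a fixed prior

We visit the cells in order and learn the rule for each cell from the earlier cells with similar counts.

**Definition 3.** *For $n\in\mathcal N$, let*
$$S_t(n)^2=\sum_{s\le t}\ \max_{l,j\in\mathcal Y(n)}\big[(c_l-c_j)(\Gamma_n(N_s))\big]^2 .$$
*Define a distribution on $\mathcal Y(n)$ by*
$$\delta_t(l\mid n)\ \propto\ \exp\Big(-\frac1{S_{t-1}(n)}\sum_{s<t}c_l(\Gamma_n(N_s))\Big),\tag{3}$$
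*taken uniform if $S_{t-1}(n)=0$. The **corrected softmin classifier** $\hat\delta^\pi$ uses $\delta_t(\cdot\mid N_t)$ in cell $t$. It is arbitrary if $N_t\notin\mathcal N$.*

Rule (3) has the form (1), with a corrected column in place of $\hat p_t$ and a local temperature. The next three propositions compare it with every symmetric learner.

**Proposition 2.** *In the Poisson model with sizes $a$, except with negligible probability,*
$$r(\pi,\hat\delta^\pi)\le V_a(\pi)+\tilde O(\varepsilon_\star).$$

**Proposition 3.** *Every symmetric learner $\mathsf A$, trained on exactly $m_k$ instances of each class $k$, satisfies*
$$\mathbb E\,r(\pi,\mathsf A(N))\ge V_{a^+}(\pi)-\tilde O(\varepsilon_\star).$$

**Proposition 4.** *We have $V_{a^-}(\pi)\le V_{a^+}(\pi)+\tilde O(m_1^{-1/3})$.*

The proofs are given in Appendices A.4–A.6. Proposition 4 shows that we can afford to reserve a small validation sample for balancing the class-conditional risks.

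### 3.4 Resulting classifier

Let $\Pi\subseteq\mathbb U$ be a $1/m$-net of $\mathbb U$ in the $\ell_1$ norm, with $|\Pi|\le(3m)^K$.

**Algorithm 1** (Corrected softmin minimax classifier).

1. Reserve $\lceil m_1^{2/3}\rceil$ random instances of each class for validation.
2. For each $k$, draw an independent Poisson variable $M_k$ with mean $a_k^-$, and select $M_k$ of the remaining instances at random. If too few remain, return the uniform classifier.
3. From the selected instances, compute $\hat\delta^\pi$ with sizes $a^-$ for every $\pi\in\Pi$.
4. Return the mixture of these classifiers that minimizes the validation estimate of $R_{\mathbb U}$.

For $\mathbb U=\mathbb S$, Step 4 is a linear program, and the number of operations is polynomial in $m$ and $T$ for fixed $K$.

*Proof of Theorem 1(a).* By the Poisson tail bound (5) below, except with negligible probability,
$$M_k\le(\sqrt{m_k}-\tau/2)^2\le m_k-\Lambda m_1^{2/3}.$$
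Up to a negligible error in total variation, the selected counts therefore follow the Poisson model with sizes $a^-$ and are independent of the validation sample.

For $\pi\in\mathbb U$ we have $R_{\mathbb U}\ge r(\pi,\cdot)$. Propositions 3 and 4 then give $V_{a^-}(\pi)\le\mathrm{OPT}(p)+\tilde O(\varepsilon_\star)$. By Proposition 2 and a union bound, except with negligible probability,
$$\max_{\pi\in\Pi}r(\pi,\hat\delta^\pi)\le\mathrm{OPT}(p)+\tilde O(\varepsilon_\star).$$
The minimax theorem, applied to the mixture weights $w$, yields
$$\min_wR_{\mathbb U}\Big(\sum_{\pi\in\Pi}w_\pi\hat\delta^\pi\Big)=\max_{\pi'\in\mathbb U}\min_{\pi\in\Pi}r(\pi',\hat\delta^\pi)\le\max_{\pi\in\Pi}r(\pi,\hat\delta^\pi)+\frac1m .$$

By Hoeffding's inequality, all the risks $R_k(\hat\delta^\pi)$ are estimated within $\Lambda m_1^{-1/3}$, except with negligible probability. The same then holds for every mixture, so Step 4 loses at most $2\Lambda m_1^{-1/3}$. Since risks are bounded by one, Algorithm 1 has regret $\tilde O(\varepsilon_\star)$.

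If $T\le T_\star$, use instead the empirical minimizer of Proposition 1(i). Its regret is at most $K\sqrt{T/m_1}$, because $\mathrm{OPT}(p)\ge\min_\delta R_{\mathbb U}(\delta)$. Finally, renumbering the cells uniformly at random makes either learner symmetric. This does not increase the regret, since $\mathrm{OPT}$ is invariant under renumbering. ∎

The same algorithm can select the partition. If Step 3 is run on several partitions and Step 4 mixes all the resulting classifiers, only the union bounds change.

**Corollary 2.** *Given at most $m$ partitions of any sizes, chosen independently of the sample, one learner achieves an expected risk $R_{\mathbb U}$ at most $\tilde O(\varepsilon_\star)$ above the smallest of their benchmarks $\mathrm{OPT}$.*

## 4 Optimality of the rate

The proof of Theorem 1(b) is given in Appendix A.7. Its idea explains the value of $T_\star$.

Take $W$ cells, each with probability of order $1/W$ under every class. The sample of class $k$ distinguishes about $\sqrt{m_k/W}$ values of $p_{kt}$. Classes $2,\dots,K$ can therefore give every cell its own recognizable signature as long as
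$$W\le\prod_{k\ge2}\sqrt{m_k/W},$$
which is the condition $W\le T_\star$.

A symmetric learner designed for $p$ reads these signatures and labels each cell optimally. A learner that does not know $p$ must discover, cell by cell, whether class 1 is slightly more or less likely than class 2. This costs $\sqrt{W/m_1}$. Additional majority instances thus increase the regret by strengthening the benchmark.

The constants in Theorem 1(b) are universal. The deterioration of the exponent with $K$ is therefore unavoidable.

## 5 Conclusion

On a fixed partition, the plug-in softmin minimax classifier loses $\sqrt{T/m_1}$ in the worst case. Correcting its table replaces $T$ by $\min\{T,T_\star\}$ in the comparison with all symmetric learners, and no learner improves on this by more than logarithmic factors.

The upper bound is for fixed $K$, and its logarithmic factors are large. We have not evaluated the algorithm numerically. It remains open to remove these factors, to treat partitions learned from the same labeled sample, and to find natural conditions under which many classes allow a faster rate.

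# Supplementary Material

## A Proofs

### A.1 Preliminaries

**Poisson estimates.** Let $X$ be Poisson with mean $\theta$. We have $x\ln(x/\theta)-x+\theta\ge(\sqrt x-\sqrt\theta)^2$. Combined with Stirling's bound and Chernoff's bound respectively, this gives
$$\mathrm{Po}(x;\theta)\le(x+1)^{-1/2}e^{-(\sqrt x-\sqrt\theta)^2},\tag{4}$$
$$\mathbb P\big(|\sqrt X-\sqrt\theta|>\Lambda\big)\le2\min(1,\theta)\,e^{-\Lambda^2}.\tag{5}$$
For the factor $\theta$ when $\theta<1$, use $\mathbb P(X\ge j)\le\theta^j/j!$ with $j=\Lambda^2$. Also, $\mathbb E(\sqrt X-\sqrt\theta)^2\le\mathbb E(X-\theta)^2/\theta=1$ for $\theta>0$.

Put $I_t=\mathbb 1_{\{d(N_t,\theta_t)\le\Lambda\}}$. By (5), $\sum_t\mathbb P(I_t=0)\le4me^{-\Lambda^2}$, which is negligible for every $T$. If $I_t=1$, then $N_t\in\mathcal N$.

**Volumes.** The sum of $h(n)$ over the integer points of a block is at most $3^K$, because $(2z+1)/\sqrt{z^2+1}\le3$. The $r$-neighborhood of a block for the metric $d$ meets at most $(2r+3)^K$ blocks.

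**Change of measure.** For discrete laws $\mu,\nu$, let $\mathcal H^2=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Then $\mathcal H^2\le\mathrm{KL}(\mu\|\nu)$, and Cauchy–Schwarz gives
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\mathcal H\sqrt{2\,(\mathbb E_\mu f^2+\mathbb E_\nu f^2)}.\tag{6}$$

**A reference rule.** Let $w_t(n)=\mathrm{Po}(n;\theta_t)\mathbb 1_{\{d(n,\theta_t)\le\Lambda\}}$. Let $l^*(n)$ minimize $\sum_tw_t(n)e_l(p_t)$ over all labels.

If the weights are not all zero, $l^*(n)$ is optimal for the weighted mean of the $p_t$. This mean lies in the convex set $\{v:d(av,n)\le\Lambda\}$, so $l^*(n)\in\mathcal Y(n)$. If all weights vanish, choose any $l^*(n)\in\mathcal Y(n)$.

Define
$$V_\infty=\sum_t\min_lc_l(p_t),\qquad\mathcal E=\sum_n\min_l\sum_tw_t(n)e_l(p_t)=\sum_t\mathbb E\big[I_t\,e_{l^*(N_t)}(p_t)\big].$$
Since $0\le e_l(p_t)\le1$,
$$\mathcal E\ \le\ V_a(\pi)-V_\infty\ \le\ \sum_t\mathbb E\,e_{l^*(N_t)}(p_t)\ \le\ \mathcal E+\text{negligible}.\tag{7}$$

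### A.2 Proof of Lemma 1

(i) The function $e_l$ is 1-Lipschitz for the sup norm and vanishes at $0$. Hence $e_l(v)\le q:=\|v\|_1$. It also vanishes at some $v'$ with $d(av,av')\le D:=\Lambda+d(av,n)$. For each $k$,
$$|v_k-v'_k|\le\frac{D(2\sqrt{a_kv_k}+D)}{a_k}\le2D\sqrt{\frac{2q}{m_1}}+\frac{2D^2}{m_1}.$$
The inequality $\min(q,x+y)\le x+\sqrt{qy}$ now gives $e_l(v)\le3\sqrt2\,D\sqrt{q/m_1}$.

(ii) At most $2KT_\star$ cells have $\theta_{kt}>m_k/T_\star$ for some $k$. Consider any other cell $t\in B$, an ambiguous $n$ within distance $\Lambda+2$ of $\theta_t$, and distinct labels $l,j\in\mathcal Y(n)$.

The nonzero form $c_l-c_j$ takes a nonpositive and a nonnegative value on the convex set $\{v:d(av,n)\le\Lambda\}$, so it vanishes somewhere on that set. Thus $\theta_t$ is within distance $2\Lambda+2$ of a point $y\in\mathbb R_+^K$ on one of at most $K^2$ fixed hyperplanes $\{\langle w,y\rangle=0\}$, $w\ne0$. The index of the block of $y$ lies in the grid $\prod_k\{0,\dots,s_k-1\}$, where $s_k=\lceil\sqrt{m_k/T_\star}\rceil+2\Lambda+3$.

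Fix $w$, and choose $u\in\{-1,1\}^K$ with $u_kw_k\ge0$ for all $k$. Suppose that $y$ and $y'$ lie in the blocks of indices $z$ and $z+iu$, with $i\ge1$. Then $u_k(y'_k-y_k)>0$ for all $k$, so $\langle w,y'\rangle>\langle w,y\rangle$. Each grid line of direction $u$ therefore contains at most one block meeting the hyperplane.

Every such line starts on one of $K$ faces of the grid. Using $m_k\ge T_\star$, the number of lines is at most
$$\sum_j\prod_{k\ne j}s_k\le K\prod_{k\ge2}s_k\lesssim\prod_{k\ge2}\sqrt{m_k/T_\star}=T_\star .$$
Passing to $(2\Lambda+2)$-neighborhoods multiplies the number of blocks by $\tilde O(1)$. ∎

### A.3 Proof of Lemma 2

We first show that, for every integer $0\le n\le m^2$:

- (K1) $\varphi_n(x)=0$ unless $x\ge0$ and $|\sqrt x-\sqrt n|\le1$.
- (K2) $|\varphi_n(x)|\lesssim(n+1)^{-1/2}$ and $|\varphi_n(x)-\varphi_n(x-1)|\lesssim(n+1)^{-1}$.
- (K3) If $X$ is Poisson with any mean $\theta$, then $\mathbb E\varphi_n(X)-\mathrm{Po}(n;\theta)$ is negligible.

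These are immediate for $n<\Lambda^4$. Let $n\ge\Lambda^4$, and represent each angle by its value of smallest modulus. The function $F$ is a trigonometric polynomial of degree $b-1$, with
$$0\le F\le\min\{1,10/(b\omega)^2\},\qquad1-F\le(b\omega)^2,\qquad\mathbb E_\omega F=1/b.$$
The polynomial $1-(1-F)^\Lambda$ has degree less than $b\Lambda\le\sqrt n$, which gives (K1). It lies between $0$ and $\min(1,\Lambda F)$. Hence $|\varphi_n|\le\min(1,\Lambda/b)$ and
$$|\varphi_n(x)-\varphi_n(x-1)|\le\Lambda\,\mathbb E_\omega\big[|\omega|F\big]\le C\Lambda(1+\ln b)/b^2 .$$
Since $b\ge\sqrt n/(2\Lambda^2)$ and $\ln b\le\Lambda$, this gives (K2).

For (K3), first let $\theta\ge n/4$. We have $|\mathbb Ee^{i\omega X}|\le e^{-\theta\omega^2/5}$. By (2), the bias is therefore at most $\sup_\omega(1-F)^\Lambda e^{-\theta\omega^2/5}$. The expression under the supremum is at most $\Lambda^{-2\Lambda}$ for $|\omega|\le\Lambda/\sqrt n$, and at most $e^{-\Lambda^2/20}$ otherwise. Both bounds are negligible.

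If $\theta<n/4$, both $\varphi_n(x)$ and $\mathbb 1_{\{x=n\}}$ vanish unless $\sqrt x>\sqrt\theta+\Lambda$. Then (K3) follows from (5).

(i) The identity $\mathbb E[Xf(X-1)]=\theta\,\mathbb Ef(X)$ gives $\mathbb E\Gamma_n(N_t)=p_t\,\mathbb E\varphi_n(N_t)$. Apply (K3) to each coordinate.

(ii) By (K1), $\Gamma_n(x)=0$ unless $d(x,n)\le2$. In that case write $\Gamma_n(x)=\varphi_n(x)\,x/a+y$. By (K2) and $\sqrt{x_k}\le3\sqrt{n_k+1}$,
$$|y_k|\lesssim\frac{x_k}{a_k}\,\frac{h(n)}{\sqrt{n_k+1}}\lesssim h(n)\sqrt{\|x/a\|_1/m_1}.$$
Moreover, $|\varphi_n(x)|\lesssim h(n)$, and Lemma 1(i) gives
$$|(c_l-c_j)(x/a)|=|(e_l-e_j)(x/a)|\lesssim\sqrt{\|x/a\|_1/m_1}.$$
Adding the two contributions proves the claim. ∎

### A.4 Proof of Proposition 2

**Step 1: a deterministic bound for each $n$.** Define the linear form
$$g_{t,n}=\sum_l\delta_t(l\mid n)\,(c_l-c_{l^*(n)}),$$
which depends on the sample only through $N_1,\dots,N_{t-1}$. We claim that
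$$\sum_tg_{t,n}(\Gamma_n(N_t))\le(3+\ln K)\,S_T(n).\tag{8}$$
This is the standard scale-free bound for exponential weights (see Orabona and Pál, 2018). We recall the argument.

Write $S_t=S_t(n)$, $o_t^2=S_t^2-S_{t-1}^2$, $\lambda_t=1/S_{t-1}$ and $G_t(l)=\sum_{s\le t}c_l(\Gamma_n(N_s))$. Let
$$\Phi_\lambda(G)=-\frac1\lambda\ln\Big(\frac1{|\mathcal Y(n)|}\sum_{l\in\mathcal Y(n)}e^{-\lambda G(l)}\Big),\qquad\Phi_\infty(G)=\min_{l\in\mathcal Y(n)}G(l).$$
The costs at step $t$ have range $o_t$. By Hoeffding's lemma, their mean under $\delta_t(\cdot\mid n)$ exceeds $\Phi_{\lambda_t}(G_t)-\Phi_{\lambda_t}(G_{t-1})$ by at most $\min(o_t,\lambda_to_t^2)$. The excess is zero if $o_t=0$, and otherwise
$$\min(o_t,\lambda_to_t^2)\le\sqrt2\,o_t^2/S_t\le3(S_t-S_{t-1}).$$
The function $\Phi_\lambda$ is nonincreasing in $\lambda$, and $\lambda_t$ is nonincreasing in $t$. The increments of $\Phi$ therefore sum to at most $\Phi_{\lambda_{T+1}}(G_T)\le G_T(l^*(n))+S_T\ln K$. This proves (8).

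**Step 2: summing over $n$.** Let $Y_t=\sum_{n\in\mathcal N}g_{t,n}(\Gamma_n(N_t))$. Except with negligible probability, all $I_t$ equal one and $\sum_t\|N_t/a\|_1\le4K$. The latter follows from (5) applied to the class totals. Work on this event.

If $S_T(n)>0$, then $n$ is ambiguous and within distance $2$ of some $N_t$. It is then within distance $\Lambda+2$ of $\theta_t$, and $t\in B$. By Lemma 1(ii) and the volume bounds, the set $\mathcal N'$ of such vectors satisfies $\sum_{n\in\mathcal N'}h(n)\lesssim T_\star$.

Put $Q(n)=\sum_{t:\,d(N_t,n)\le2}\|N_t/a\|_1$. The volume bounds also give $\sum_nh(n)Q(n)\lesssim1$. By (8), Lemma 2(ii) and Cauchy–Schwarz,
$$\sum_tY_t\lesssim\sum_{n\in\mathcal N'}h(n)\sqrt{\frac{Q(n)}{m_1}}\le\sqrt{\sum_{n\in\mathcal N'}h(n)}\ \sqrt{\frac{\sum_nh(n)Q(n)}{m_1}}\lesssim\varepsilon_\star .\tag{9}$$

**Step 3: from estimated costs to the true risk.** Let
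$$X_t=I_t\sum_l\delta_t(l\mid N_t)\,e_l(p_t)=I_t\,g_{t,N_t}(p_t)+I_t\,e_{l^*(N_t)}(p_t),$$
with $X_t=0$ when $I_t=0$. When all $I_t$ equal one, $r(\pi,\hat\delta^\pi)=V_\infty+\sum_tX_t$.

Write $\mathbb E_{t-1}$ for the expectation given $N_1,\dots,N_{t-1}$. By independence of the cells and Lemma 2(i), both $\mathbb E_{t-1}[I_tg_{t,N_t}(p_t)]$ and $\mathbb E_{t-1}[I_tY_t]$ equal
$$\sum_{n\in\mathcal N}\mathrm{Po}(n;\theta_t)\,g_{t,n}(p_t)$$
up to an error of at most $m^{C_K}\big(\mathbb P(I_t=0)+\|p_t\|_1\max_n|\eta_{n,t}|\big)$. Here we used that $|\mathcal N|$ and $|Y_t|$ are bounded by a power of $m$. Since $\sum_t\|p_t\|_1=K$, these errors have a negligible sum. Thus $D_t=X_t-I_tY_t$ satisfies
$$\sum_t\mathbb E_{t-1}D_t\le\mathcal E+\text{negligible}.$$

Lemmas 1(i) and 2(ii) give $|X_t|\lesssim\sqrt{\|p_t\|_1/m_1}$ and $|Y_t|\lesssim\sqrt{\|N_t/a\|_1/m_1}$. Also, $\|N_t/a\|_1$ has mean $\|p_t\|_1$ and is at most $4K$ when $I_t=1$. Hence there is a deterministic $s\lesssim m_1^{-1/2}$ such that
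$$|D_t-\mathbb E_{t-1}D_t|\le s,\qquad\sum_t\mathbb E_{t-1}D_t^2\le s^2 .$$
Under these conditions, Freedman's (1975) inequality states that
$$\mathbb P\Big(\sum_t(D_t-\mathbb E_{t-1}D_t)\ge xs\Big)\le\exp\Big(-\frac{x^2}{2(1+x)}\Big).$$
Take $x=\Lambda^2$. Together with (9), this gives $\sum_tX_t\le\mathcal E+\tilde O(\varepsilon_\star)$, except with negligible probability. Conclude with (7). ∎

### A.5 Proof of Proposition 3

By (5), a Poisson sample with sizes $a=a^+$ contains at least $m_k$ instances of each class, except with negligible probability. Random subsampling preserves symmetry. It therefore suffices to treat symmetric learners in this Poisson model.

**Step 1: restriction to the boundary cells.** If $n$ is not ambiguous, its only plausible label is optimal for every $p_t$ with $w_t(n)>0$. Such an $n$ contributes nothing to $\mathcal E$. If $n$ is ambiguous, every $t$ with $w_t(n)>0$ belongs to $B$. Hence
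$$\sum_n\min_l\sum_{t\in B}\mathrm{Po}(n;\theta_t)\,e_l(p_t)\ge\mathcal E.\tag{10}$$
If $B$ is empty, the proposition follows from (7), since every classifier has risk at least $V_\infty$. Assume that $\beta=|B|\ge1$.

Let $\sigma$ be a uniform permutation of $B$. For a parameter $\eta\in[0,1)$, let $\xi_t$ be independent Bernoulli variables with mean $1-\eta$, and put $P_t=\xi_t\,p_{\sigma(t)}$. Given these variables, draw $N_t$ and $N'_t$, $t\in B$, independently from $\mathrm{Po}(\cdot\,;aP_t)$. With $N_B=(N_t)_{t\in B}$, define
$$J_\eta=\sum_{t\in B}\mathbb E\min_lc_l\big(\mathbb E[P_t\mid N_B]\big),\qquad J'_\eta=\sum_{t\in B}\mathbb E\min_lc_l\big(\mathbb E[P_t\mid N_t]\big).$$
These are the optimal expected costs when the decision in a cell may use all counts in $B$, or only its own counts, respectively.

The expected risk of a symmetric learner is unchanged when the columns $p_t$, $t\in B$, are permuted by $\sigma$. The counts outside $B$ are independent of $(\sigma,N_B)$. Writing $v_B=\sum_{t\in B}\min_lc_l(p_t)$, we obtain
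$$\mathbb E\,r(\pi,\mathsf A(N))\ge V_\infty+J_0-v_B .$$
The left side of (10) equals $J'_0-v_B$. By (7), it remains to prove that $J'_0-J_0\lesssim\varepsilon_\star$.

Take $\eta=m^{-2}$. This perturbation keeps the bound independent of $\beta$. Couple the models with parameters $0$ and $\eta$ by erasing the counts of the cells with $\xi_t=0$. The tables $N_B$ differ with probability at most $2m\eta$. The total cost is at most one, and the erased cells have expected cost at most $\eta$. Hence $|J_\eta-J_0|$ and $|J'_\eta-J'_0|$ are at most $3/m$. We work from now on in the model with parameter $\eta$.

**Step 2: an information bound.** Let $H$ denote entropy, $Z_t=(N_t,N_t')$ and $\mathcal C=\sum_tH(Z_t)-H(Z_B)$. By subadditivity of entropy,
$$\sum_tI(N'_t;N_B\mid N_t)\le\sum_tH(N'_t\mid N_t)-H(N'_B\mid N_B)=\mathcal C-\Big(\sum_tH(N_t)-H(N_B)\Big)\le\mathcal C .$$

Apply (6) to the laws of $N_t'$ given $N_B$ and given $N_t$, with $f=N'_{kt}-N_{kt}$. Taking expectations and using Cauchy–Schwarz,
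$$a_k\sum_t\mathbb E\big|\mathbb E[P_{kt}\mid N_B]-\mathbb E[P_{kt}\mid N_t]\big|\le\sqrt{\mathcal C}\,\sqrt{4\sum_t\mathbb E(N'_{kt}-N_{kt})^2}\le\sqrt{8a_k\,\mathcal C}.$$
Since $|c_l(v)-c_l(v')|\le\sum_k\pi_k|v_k-v'_k|$, it follows that
$$J'_\eta-J_\eta\le4\sqrt{\mathcal C/m_1}.\tag{11}$$

**Step 3: $\mathcal C\lesssim T_\star$.** Given $\sigma$, the $Z_t$ are independent with laws $Q_{\sigma(t)}$. Here $Q_s$ is the mixture of $\mathrm{Po}(\cdot\,;\theta_s)^{\otimes2}$ and the point mass at zero, with weights $1-\eta$ and $\eta$. Consider the $\beta\times\beta$ matrix
$$A_{st}=\sum_z\frac{Q_s(z)Q_t(z)}{\sum_{u\in B}Q_u(z)},$$
omitting terms with zero denominator. It is positive semidefinite and doubly stochastic. The term $z=0$ shows that $A_{st}\ge\eta^2/\beta$. Its eigenvalues therefore satisfy $\nu_1=1$ and $0\le\nu_i\le1-\eta^2$ for $i\ge2$.

We follow Han and Niles-Weed (2024). The quantity $\mathcal C$ is the Kullback–Leibler divergence of the law of $Z_B$ from the product of its marginals, so $e^{\mathcal C}\le1+\chi^2$. Expanding the square over pairs of permutations gives
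$$1+\chi^2=\frac{\beta^\beta}{\beta!}\,\mathrm{perm}(A).$$
Let $g$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic–geometric mean inequality give
$$\mathrm{perm}(A)=\mathbb E\prod_t|g_t|^2\le\beta^{-\beta}\,\mathbb E\|g\|^{2\beta}.$$
The variable $\|g\|^2$ is a sum of independent exponential variables with means $\nu_i$. Hence
$$e^{\mathcal C}\le\frac{\mathbb E\|g\|^{2\beta}}{\beta!}=\sum_{j_1+\dots+j_\beta=\beta}\ \prod_i\nu_i^{j_i}\le\prod_{i\ge2}\frac1{1-\nu_i}.$$
By convexity, $-\ln(1-\nu)\le\nu\ln(\eta^{-2})/(1-\eta^2)$ on $[0,1-\eta^2]$. Thus
$$\mathcal C\lesssim\mathrm{tr}A\le\sum_z\max_{s\in B}Q_s(z).$$

By (4) and the volume bounds, $\sum_n\sup_\theta\mathrm{Po}(n;\theta)\le C_K$ when $\theta$ ranges over one block. The same holds for the product of two copies, with $C_K$ squared. Lemma 1(ii) now gives $\mathrm{tr}A\lesssim T_\star$, and (11) completes the proof. ∎

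### A.6 Proof of Proposition 4

Take the reference rule $l^*$ for the sizes $a^+$, and put $f_t(n)=e_{l^*(n)}(p_t)$. Write $\mathbb E_\pm$ for expectations under the sizes $a^\pm$. By the definition of $V_{a^-}$ and by (7),
$$V_{a^-}(\pi)-V_{a^+}(\pi)\le\sum_t\big(\mathbb E_-f_t(N_t)-\mathbb E_+f_t(N_t)\big)+\text{negligible}.$$
Let
$$D_t^2=\sum_k\Big(\sqrt{a_k^+p_{kt}}-\sqrt{a_k^-p_{kt}}\Big)^2=4\tau^2\|p_t\|_1 .$$
The two laws of $N_t$ satisfy $\mathcal H^2=2(1-e^{-D_t^2/2})\le\min(2,D_t^2)$. Also, $\mathbb E_\pm\,d(N_t,a^+p_t)^2\le2K+2D_t^2$. Lemma 1(i) then gives $\mathbb E_\pm f_t^2\lesssim(1+D_t^2)\|p_t\|_1/m_1$.

Since $\min(2,D_t^2)(1+D_t^2)\le3D_t^2$, inequality (6) bounds the $t$th term by $\tilde O(\tau\|p_t\|_1/\sqrt{m_1})$. The sum is $\tilde O(\tau/\sqrt{m_1})=\tilde O(m_1^{-1/3})$. ∎

### A.7 Proof of Theorem 1(b)

**The distributions.** Let $C_1$ be a large universal constant. Let $W$ be the largest even integer not exceeding
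$$\min\big\{m_1,\ T/2,\ T_\star/(C_1\Lambda),\ m_2/(C_1\Lambda)\big\}.$$
The hypotheses give $W\ge2$ and $W+K-1\le T$.

For $k\ge2$, put $g_k=\lceil\sqrt{m_k/(C_1W\Lambda)}\rceil$. Then $g_k^2\le4m_k/(C_1W\Lambda)$ and $\prod_{k\ge2}g_k\ge T_\star\ge W$. We can therefore choose distinct signatures
$$z_1,\dots,z_W\in\prod_{k\ge2}\Big\{\frac j{2g_k}:\ j\in\mathbb Z,\ |j|\le g_k\Big\},\qquad z_{2i}=-z_{2i-1}.$$

Let $\gamma=\frac18\sqrt{W/m_1}$. For signs $\zeta\in\{-1,1\}^W$ with $\zeta_{2i}=-\zeta_{2i-1}$, and for $t\le W$, set
$$p_{2t}=\frac{1+z_t(2)}{2W},\qquad p_{1t}=p_{2t}+\frac{\gamma\zeta_t}W,\qquad p_{kt}=\frac{1+z_t(k)}{4W}\quad(k\ge3).$$
Classes 1 and 2 put their remaining mass $1/2$ on one shared cell. Each class $k\ge3$ puts its remaining mass $3/4$ on a private cell. Note that $p_{1t}\ge1/(8W)$ for $t\le W$.

Let $v=\frac12\sum_t\min(p_{1t},p_{2t})=\frac12-\frac\gamma4$. Every classifier satisfies
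$$R_{\mathbb U}(\delta)\ge\frac{R_1(\delta)+R_2(\delta)}2\ge v+\frac\gamma{2W}\sum_{t\le W}\big|\delta_t(1)-\mathbb 1_{\{\zeta_t=1\}}\big|.\tag{12}$$

**The benchmark.** Give cell $t\le W$ the label 1 if $\zeta_t=1$, and the label 2 otherwise. Give each private cell its own class. The errors of classes 1 and 2 on the first $W$ cells lie in $[0,\frac12]$, so randomizing on the shared cell makes $R_1=R_2=v$. The other risks equal $1/4\le v$.

By Bernstein's inequality, for $k\ge2$ and $t\le W$,
$$\mathbb P\Big(|\hat p_{kt}-p_{kt}|\ge\frac1{16Wg_k}\Big)\le2\exp\Big(-\frac{m_k}{768\,Wg_k^2}\Big)\le2m^{-4}.$$
By Hoeffding's inequality, the masses of the shared and private cells are all estimated within $1/32$, except with probability $O(m^{-2})$.

The possible values of $p_{kt}$ are at least $1/(8Wg_k)$ apart, and $p_{2t}\le3/8$ for $t\le W$. With probability $1-O(m^{-2})$, every cell of positive mass can therefore be identified from its own counts. A symmetric learner designed for $\zeta$ then outputs the classifier above. Hence
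$$\mathrm{OPT}(p)\le v+O(m^{-2}).\tag{13}$$

**An arbitrary learner.** We use Assouad's method. Reversing one pair of signs changes only the law of class 1. Bounding the Kullback–Leibler divergence by $\chi^2$, the two laws of the sample have divergence at most
$$m_1\cdot2\,(2\gamma/W)^2\cdot8W=1.$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$.

For uniformly random $\zeta$, each term of the sum in (12) thus has expectation at least $(1-1/\sqrt2)/2>1/7$. With (13), the regret is at least $\gamma/14-O(m^{-2})\ge c\sqrt{W/m_1}$. The definition of $W$ gives the stated bound. ∎

### A.8 Proof of Proposition 1

(i) We have $\sum_t\mathbb E|\hat p_{kt}-p_{kt}|\le\sum_t\sqrt{p_{kt}/m_k}\le\sqrt{T/m_k}$, which bounds $\mathbb E\Delta$. The training and true class-conditional risks of every classifier differ by at most $\Delta$. This proves the claim about the empirical minimizer.

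In each cell, the mean cost under (1) exceeds the minimum cost by at most $(\ln K)/\lambda$. If the training risks are equal, their common value is the training risk under $\pi$. This value is at most the training Bayes risk under $\pi$ plus $(T\ln K)/\lambda$. That Bayes risk is at most the training minimax risk, which proves the last claim.

(ii) Use the construction of Appendix A.7, with $W$ the largest even integer below $T$, fixed signs $\zeta$, and only two signatures $z_t=\zeta_t/2$. The same Bernstein bound, with $g_2=1$, shows that $N_{2t}$ reveals $\zeta_t$ for all $t\le W$, except with probability $O(m^{-2})$. Thus (12) and (13) still hold.

Call a cell $t\le W$ *misleading* if $\zeta_t(\hat p_{1t}-\hat p_{2t})<0$. This variable has mean $1/(8\sqrt{Wm_1})$ and standard deviation at least $1/(4\sqrt{Wm_1})$. It is a sum of independent terms bounded by $1/m_1$. By the Berry–Esseen theorem, the cell is misleading with probability at least $0.3-O(\sqrt{W/m_1})\ge1/4$.

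Multinomial counts are negatively associated, and this property is preserved under independent unions and increasing functions of disjoint sets of variables (Joag-Dev and Proschan, 1983). Apply this to the pairs $(-N_{1t},N_{2t})$. Among the cells of a given sign, the indicators of being misleading then have nonpositive covariances. By Chebyshev's inequality, for $W\ge128$, each sign has at least $W/16$ misleading cells with probability at least $1/2$.

Consider this event and any $\pi$ and $\lambda$. If $\pi_1\le\pi_2$, rule (1) gives $\delta_t(1)\le1/2$ on every misleading cell with $\zeta_t=1$. Otherwise it gives $\delta_t(1)\ge1/2$ on every misleading cell with $\zeta_t=-1$. In both cases (12) gives $R_{\mathbb S}\ge v+\gamma/64$.

Since $R_{\mathbb S}\ge v$ always holds, the regret is at least $\gamma/128-O(m^{-2})\ge c\sqrt{T/m_1}$. ∎
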